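# Accurate Decentralized Aggregation of LLM Predictions via Covering Wagers

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that pools the predictions of several LLMs can let each model choose its own weight by placing a wager. Luo, Pennock, and Wang recently gave mechanisms (WALLA) in which predictions are truthful under arbitrary beliefs and wagers are proportional to expected score advantages. We show that these properties do not make the pool accurate: with two calibrated, informative models, its equilibrium forecast can be worse than the uniform forecast. We introduce *covering mechanisms*, which keep exact truthfulness and advantage-aligned wagers and add three guarantees: (1) under a common prior, the equilibrium wagers exist and are unique; (2) on every information structure, the equilibrium pool loses at most any prescribed $\eta>0$ more than the best model or the best pre-inference router, even if predictions are miscalibrated; and (3) independent gradient learners obtain a pool with $O(\sqrt T)$ regret on any sequence of $T$ questions. One variant attains (1) and (2) within the WALLA payout family. A second attains all three, satisfies normality and no-arbitrage together, and never pays out more than the pool's realized improvement over a reference forecast.

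## 1 Introduction

Language models differ in their training, their tools, and the documents they can retrieve. Which model deserves weight on a question often depends on information that only its provider holds. A wagering mechanism asks each provider for a prediction and a stake, and the platform can use the stakes as weights.

Luo, Pennock, and Wang [1] developed this approach in WALLA. Their main theorems state that truthful prediction is dominant under any belief structure and that the best-response wager is proportional to the agent's expected advantage over a leave-one-out baseline. Their first variant is normal but admits arbitrage. Their second is arbitrage-free but not normal. The evidence that the resulting pool is accurate is experimental.

There is an obstacle to proving accuracy. An agent's wager reflects her advantage *on average* over her opponents' reports, whereas her share of the pool depends on their *realized* wagers. She may therefore receive a large share exactly when she is wrong. Section 4 shows that this can happen on almost every question on which the models disagree.

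**Our contribution.** We let the platform offer one unit of pool weight and pay each agent for her marginal contribution to covering it. Weight left uncovered goes to a reference forecast. This strengthens the results of [1] in four ways.

1. *Accuracy.* Our main result, Theorem 3.12, compares the equilibrium pool with every weighting in which each agent computes her own weight from her own information. The platform needs no knowledge of the distribution of signals.
2. *Uniqueness.* Under a common distribution there is exactly one wager equilibrium, for arbitrary signal spaces (Theorem 3.5).
3. *Normality with no-arbitrage.* The two properties hold together, with bounded deficit (Propositions 3.9, 3.10, and 3.14).
4. *Learning.* Simultaneous gradient training of linear wager heads gives a regret bound for the pool (Theorem 3.15).

The table compares the mechanisms for scores in $[0,1]$. All four are truthful under arbitrary beliefs.

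| | Aligned wager | Normal | No-arbitrage | Total payout at most | Excess loss over best model |
|---|---|---|---|---|---|
| WALLA I | closed form | yes | no | $1/(4c_3)$ | can approach $1/9$ |
| WALLA II | closed form | no | yes | $1/(4c_3)$ | can approach $1/9$ |
| Cover I | closed form | yes | if $\eta=1$ | $1+1/(4\eta)$ | at most $\eta$ |
| Cover II | scalar fixed point | yes | yes | realized gain, $\le 1$ | at most $\eta$ |

### 1.1 Related Work

**Wagering mechanisms.** The weighted-score mechanism is due to Lambert et al. [2]. Chen et al. [3] found that it admits arbitrage and constructed arbitrage-free alternatives. Chen, Liu, and Wang [4] remove riskless profit by randomizing payouts, whereas our payouts are deterministic. The closest work is [1]. We take from it the information model, the quadratic charge on wagers, and the idea of multiplying an agent's score by her own wager alone. Our truthfulness proof is theirs.

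**Aggregating and routing predictions.** Robust aggregation studies what a platform can achieve without knowing the information structure [5]. Richer reports help under structural assumptions on the signals [6, 7]. Auctions have also been used to select an LLM for a task [8, 9]. We make no assumption on the signals and elicit one scalar beyond the prediction.

**Teams and learning in games.** Paying marginal contributions goes back to Groves [10]. Our uniqueness proof uses the variational-inequality method of Ui [11], which extends Radner's theorem on teams [12]. Lemma 3.13 is a local smoothness inequality in the spirit of Roughgarden and Schoppmann [13]. Our benchmark is related to learning with specialists [14], where a central learner maintains the weights.

## 2 Preliminaries

**Scoring rules and wagering mechanisms.** There are $M\ge2$ agents and a finite outcome set $\mathcal Y$. Agent $i$ submits a prediction $p_i\in\Delta(\mathcal Y)$ and a wager $w_i\ge0$. Once the outcome $y$ is known, she receives a net payout $\pi_i(\mathbf p,\mathbf w,y)$. Write $W=\sum_jw_j$, $W_{-i}=W-w_i$, and $x^+=\max(x,0)$.

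We fix a scoring rule $s:\Delta(\mathcal Y)\times\mathcal Y\to[0,1]$ that is continuous and concave in the prediction. It is *strictly proper*: $p=q$ uniquely maximizes $\mathbb E_{Y\sim q}s(p,Y)$. Its loss is $\ell=1-s$. The standard example is the Brier loss $\ell(p,y)=\frac12\|p-\delta_y\|_2^2$. We abbreviate $s_i=s(p_i,y)$ and $\ell_i=\ell(p_i,y)$.

**Definition 2.1 (WALLA payout [1]).** A WALLA payout has the form
$$\pi_i=w_i\big(s_i-b_{-i}(\mathbf p_{-i},\mathbf w_{-i},y)-c_3w_i\big),\qquad c_3>0. \tag{1}$$
WALLA I uses $b_{-i}=\sum_{j\ne i}w_js_j/W_{-i}$. WALLA II uses $b_{-i}=s\big(\sum_{j\ne i}w_jp_j/W_{-i},\,y\big)$.

Under (1), the best-response wager is the positive part of the agent's expectation of $(s_i-b_{-i})/(2c_3)$ [1, Theorem 3.3].

**Desirable properties.** We use the following two axioms in the form given in [1].

**Definition 2.2 (Normality).** For all $i\ne j$, all profiles, and all $q\in\Delta(\mathcal Y)$, replacing $p_j$ by $q$ does not increase $\mathbb E_{Y\sim q}\pi_i$. The decrease is strict if $p_j\ne q$ and $w_iw_j>0$.

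**Definition 2.3 (No-arbitrage).** There is no profile at which some agent's payout is positive for every outcome.

## 3 Design of Covering Mechanisms for LLM Aggregation

Sections 3.1 and 3.2 treat a single question. Section 3.3 treats a sequence of questions.

### 3.1 Setting, Information, and Strategies

The question $X$, the outcome $Y$, and the private signals $S_1,\dots,S_M$ are defined on a measurable space $(\Omega,\mathcal F)$. Agent $i$ is risk-neutral, holds a belief $\mathcal Q_i$ on this space, and observes $\mathcal F_i=\sigma(X,S_i)$. Her strategy is an $\mathcal F_i$-measurable pair $(p_i,w_i)$ with $w_i$ bounded. Any private randomization is part of $S_i$. Under $\mathcal Q_i$, the other agents' reports may be correlated with $Y$ in any way. Statements about random variables hold almost surely.

### 3.2 Covering Mechanisms

The platform announces a reference forecast $p_0$, such as the uniform distribution, with score $s_0$ and loss $\ell_0$. If the total wager is $u<1$, the reference receives weight $1-u$ and contributes loss $(1-u)\ell_0$. Payouts are based on a smooth upper bound for this quantity.

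**Definition 3.1 (Exposure function).** An exposure function $H(u,y)$ is convex in $u\ge0$, has an $L$-Lipschitz derivative $H'$ in $u$ for some finite $L$, and satisfies $H(u,y)\ge(1-u)^+\ell_0(y)$.

**Definition 3.2 (Net payout function).** Given $H$ and $c>0$, the covering mechanism pays
$$\pi_i=H(W_{-i},y)-H(W,y)-w_i\,(\ell_i+r_{-i}+cw_i),\qquad r_{-i}=\frac cM\sum_{j\ne i}w_js_j. \tag{2}$$

Each agent receives the exposure that she removes and pays for the loss that she adds. The small term $r_{-i}$ makes normality strict. The mechanism is anonymous. A zero wager pays zero, so participation is interim individually rational.

The marginal payout is
$$m_i:=\frac{\partial\pi_i}{\partial w_i}=s_i-B_i-2cw_i,\qquad B_i:=1+H'(W,y)+r_{-i}. \tag{3}$$
We call $B_i$ the *closing baseline*, since it is evaluated at the final total wager. We first check the two incentive properties.

**Theorem 3.3 (Dominant-strategy truthfulness).** For any belief $\mathcal Q_i$, any strategies of the opponents, and any own wager, the prediction $p_i^*=\mathcal Q_i(Y=\cdot\mid\mathcal F_i)$ maximizes $\mathbb E_{\mathcal Q_i}[\pi_i\mid\mathcal F_i]$. It is the only maximizer when $w_i>0$.

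*Proof.* The prediction enters (2) only through $-w_i\ell(p_i,Y)$. The factor $w_i$ is $\mathcal F_i$-measurable, so the claim follows from strict properness. ∎

**Theorem 3.4 (Advantage–wager alignment).** Fix any belief, any strategies of the opponents, and any prediction $p_i$. Let $A_i(u)=\mathbb E_{\mathcal Q_i}[s_i-B_i\mid\mathcal F_i]$ when agent $i$ wagers $u$. Her best-response wager is the unique solution of
$$w_i=\left(\frac{A_i(w_i)}{2c}\right)^+. \tag{4}$$
It is at most $\bar w:=\max_y|H'(0,y)|/(2c)$.

*Proof.* Take expectations under a regular conditional law of $(Y,\mathbf p_{-i},\mathbf w_{-i})$ given $\mathcal F_i$. The expected payout has derivative $A_i(u)-2cu$. The function $A_i$ is continuous, and it is nonincreasing because $H$ is convex. Hence there is a unique maximizer on $[0,\infty)$, characterized by
$$\mathbb E_{\mathcal Q_i}[m_i\mid\mathcal F_i]\le0,\quad\text{with equality if }w_i>0. \tag{5}$$
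This is equivalent to (4). The bound follows from $s_i-B_i\le-H'(0,y)$. ∎

**Equilibrium characterization.** Fix a distribution $\mathcal P$ and arbitrary $\mathcal F_i$-measurable predictions. A *wager equilibrium under $\mathcal P$* is a profile of wagers that are mutual best responses when all expectations are taken under $\mathcal P$. This describes Bayesian agents with common prior $\mathcal P$. It also describes frozen, possibly miscalibrated models whose wagers are optimized for data drawn from $\mathcal P$.

**Theorem 3.5 (Unique wager equilibrium).** For every $\mathcal P$ and all predictions, a covering mechanism has exactly one wager equilibrium.

**Corollary 3.6 (Bayes–Nash equilibrium).** Under a common prior, truthful predictions and their wager equilibrium form a Bayes–Nash equilibrium. Every Bayes–Nash equilibrium has these wagers and is truthful wherever the wager is positive. Under arbitrary heterogeneous beliefs, a truthful equilibrium exists if each $(X,S_i)$ takes finitely many values.

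*Proofs.* See Appendix A.1.

#### 3.2.1 Two Variants of the Exposure Function

Both variants have a parameter $\eta\in(0,1]$ and use $c=\eta/4$.

**Definition 3.7 (Quadratic exposure of Cover I).**
$$H^{\rm I}(u,y)=(1-u)\ell_0(y)+\frac{(u-1+\eta)^2}{4\eta}.$$

**Definition 3.8 (Hinge exposure of Cover II).** $H^{\rm II}(u,y)=\phi(u)\ell_0(y)$, where
$$\phi(u)=\begin{cases}1-u,&u\le1-\eta,\\ (1+\eta-u)^2/(4\eta),&|u-1|\le\eta,\\ 0,&u\ge1+\eta.\end{cases}$$

Both are exposure functions, because $(x+\eta)^2/(4\eta)\ge x^+$ and $0\le\ell_0\le1$. Moreover,
$$H^{\rm I}(1,y)=\eta/4,\qquad H^{\rm II}(u,y)\le(1-u)^+\ell_0(y)+\eta/4. \tag{6}$$
Apart from $r_{-i}$, the closing baseline of Cover II rises from the reference score $s_0$ to the perfect score $1$ as $W$ crosses $[1-\eta,1+\eta]$.

The next three propositions are proved in Appendix A.2.

**Proposition 3.9 (Normality and no-arbitrage).** Every covering mechanism is normal. If $H(0,\cdot)=\ell_0$, it is also arbitrage-free, and no coalition can obtain a positive total payout for every outcome. This applies to Cover II for every $\eta$.

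**Proposition 3.10 (Cover I is a WALLA payout).** Cover I has the form (1), with
$$b_{-i}=s_0+r_{-i}+\frac{W_{-i}-1+\eta}{2\eta},\qquad c_3=\frac{\eta+\eta^{-1}}4.$$
For $\eta=1$ it is the case $c_3=1/2$ of
$$\pi_i=w_i\Big(s_i-s_0-\frac{c_3}{2M}\sum_{j\ne i}w_js_j-c_3W\Big). \tag{7}$$
For every $c_3>0$, (7) is a normal and arbitrage-free WALLA payout with $\sum_i\pi_i\le1/(4c_3)$.

Thus (7) has both axioms and the same deficit bound as [1, Proposition 3.14]. The conflict between the axioms in WALLA I and II comes from a feature that their baselines share.

**Proposition 3.11 (Source of the conflict).** Let $M\ge3$. Suppose a WALLA payout has $b_{-i}=s(q,y)$ whenever all opponents predict $q$ with positive wagers. If it is normal, then it admits arbitrage.

#### 3.2.2 Aggregation

The platform pools linearly and gives any uncovered weight to the reference:
$$\hat p=\frac{\sum_iw_ip_i+(1-W)^+p_0}{\max(W,1)}. \tag{8}$$

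A *private weighting* is a profile $\boldsymbol\lambda$ of bounded, nonnegative random variables such that $\lambda_i$ is $\mathcal F_i$-measurable. With $\Lambda=\sum_i\lambda_i$, its *covering loss* is
$$V(\boldsymbol\lambda)=\mathbb E_{\mathcal P}\Big[\sum_i\lambda_i\ell_i+(1-\Lambda)^+\ell_0\Big].$$

**Theorem 3.12 (Accuracy of the equilibrium pool).** Fix any $\mathcal P$ and any predictions, and let the agents play the wager equilibrium.

(a) Under Cover II, every private weighting satisfies
$$\mathbb E\,\ell(\hat p,Y)\le V(\boldsymbol\lambda)+\frac\eta3\Big(1+\mathbb E\sum_i\lambda_i^2\Big).$$

(b) Under either variant, every private weighting with $\Lambda\equiv1$ satisfies
$$\mathbb E\,\ell(\hat p,Y)\le\mathbb E\sum_i\lambda_i\ell_i+\eta.$$

(c) Under Cover I, (b) also holds for the plain linear pool $\sum_iw_ip_i/W$ of [1], with $3\eta$ in place of $\eta$. Any forecast may be used when $W=0$.

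The proof rests on an inequality that holds at every profile, in or out of equilibrium.

**Lemma 3.13.** Fix $\mathbf p$, $\mathbf w$, and $y$, and let $U(\mathbf v)=\sum_iv_i\ell_i+H(\sum_iv_i,y)$. For every $\boldsymbol\lambda\in\mathbb R_{\ge0}^M$,
$$\ell(\hat p,y)\le U(\mathbf w)\le U(\boldsymbol\lambda)+\frac{9c}8\|\boldsymbol\lambda\|_2^2+\sum_i(\lambda_i-w_i)m_i,$$
where $m_i$ is evaluated at $\mathbf w$.

*Proof.* The loss is convex and nonnegative, and the denominator in (8) is at least $1$. Hence $\ell(\hat p,y)\le\sum_iw_i\ell_i+(1-W)^+\ell_0\le U(\mathbf w)$.

By (3),
$$\sum_i(\lambda_i-w_i)m_i=\Big[\sum_i(w_i-\lambda_i)\ell_i+(W-\Lambda)H'(W,y)\Big]+\sum_i(w_i-\lambda_i)(r_{-i}+2cw_i).$$
By convexity of $H$, the bracket is at least $U(\mathbf w)-U(\boldsymbol\lambda)$. For the last sum, note that $0\le r_{-i}\le cW/M$. By Cauchy–Schwarz, both $\Lambda W/M$ and $\sum_i\lambda_iw_i$ are at most $\|\boldsymbol\lambda\|_2\|\mathbf w\|_2$. The last sum is therefore at least
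$$2c\|\mathbf w\|_2^2-3c\|\boldsymbol\lambda\|_2\|\mathbf w\|_2\ge-\tfrac{9c}8\|\boldsymbol\lambda\|_2^2.\qquad∎$$

*Proof of Theorem 3.12.* Since $\lambda_i\ge0$ and $w_i$ are $\mathcal F_i$-measurable, (5) gives $\mathbb E[\lambda_im_i]\le0=\mathbb E[w_im_i]$. Taking expectations in Lemma 3.13, with $c=\eta/4$, yields
$$\mathbb E\,\ell(\hat p,Y)\le\mathbb E\,U(\mathbf w)\le\mathbb E\,U(\boldsymbol\lambda)+\frac{9\eta}{32}\,\mathbb E\|\boldsymbol\lambda\|_2^2. \tag{9}$$
Parts (a) and (b) follow from (6), using $\|\boldsymbol\lambda\|_2\le1$ when $\Lambda=1$.

For (c), suppose $W>0$. The plain pool has loss at most $\bar\ell=\sum_iw_i\ell_i/W$, and
$$\bar\ell=\sum_iw_i\ell_i+(1-W)\ell_0+(1-W)(\bar\ell-\ell_0)\le\sum_iw_i\ell_i+(1-W)\ell_0+|W-1|.$$
When $W=0$ the right side is at least $1$, so it bounds the loss of any forecast. Next, $|x|\le(x+\eta)^2/(4\eta)+2\eta$ for all $x$. For $x<0$ this reduces to $(x+3\eta)^2\ge0$, and for $x\ge0$ it follows from $(x-\eta)^2\ge0$. With $x=W-1$, the plain pool therefore has loss at most $U(\mathbf w)+2\eta$. Now apply (9) and (6). ∎

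Three choices of $\boldsymbol\lambda$ illustrate the theorem. *First*, a constant unit vector shows that the pool loses at most $\eta$ more than the best model. *Second*, every function of $X$ is $\mathcal F_i$-measurable, so the same holds for the best pre-inference router based on $X$, however complex. *Third*, let $E_i\in\mathcal F_i$ be any events, possibly overlapping, on which the agents recognize their own competence. Then (a) gives
$$\mathbb E\,\ell(\hat p,Y)\le\sum_i\mathbb E[\ell_i\mathbf 1_{E_i}]+\mathbb E[\ell_0\mathbf 1_{\text{no }E_i\text{ occurs}}]+\frac\eta3\Big(1+\sum_i\mathcal P(E_i)\Big).$$
In Scenario I of [1], one randomly chosen model receives the relevant context. Our equilibrium pool loses at most $\eta$ more than following that model, for every $M$.

The function $U$ also controls the platform's cost.

**Proposition 3.14 (Deficit bounded by realized gain).** At every profile and outcome, $\sum_i\pi_i\le H(0,y)-\ell(\hat p,y)$. In particular, under Cover II,
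$$\sum_i\pi_i\le s(\hat p,y)-s(p_0,y).$$

*Proof.* For $W>0$, convexity gives $H(W-w_i,y)-H(W,y)\le\frac{w_i}W\big(H(0,y)-H(W,y)\big)$. Summing (2) over $i$ gives $\sum_i\pi_i\le H(0,y)-U(\mathbf w)$, which also holds for $W=0$. Apply the first inequality of Lemma 3.13. ∎

Multiplying all payouts by a positive constant changes no best response, so the deficit can be made as small as desired. It cannot be removed, by the usual no-trade argument [15]. An agent whose unique best response is a positive wager expects a positive payout. Under a common prior, $\sum_i\pi_i\le0$ would therefore force all wagers to vanish.

### 3.3 Learning Wager Policies from Marginal Payouts

Now questions arrive in rounds $t=1,\dots,T$ and the platform runs Cover II. After each round it publishes $y$, $W$, and $\sum_jw_js_j$. From these, each agent can compute her marginal payout (3).

Agent $i$ has a private hidden state $h_i^t$ with $\|h_i^t\|_2\le1$ and a linear head initialized at $\theta_i^1=0$. She computes $z_i^t=\langle\theta_i^t,h_i^t\rangle$, wagers $w_i^t=\min\{1,(z_i^t)^+\}$, and updates
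$$\theta_i^{t+1}=\theta_i^t+\alpha\,\tilde m_i^t\,h_i^t.$$
Here $\tilde m_i^t=0$ if $z_i^t<0$ and $m_i^t<0$, or if $z_i^t>1$ and $m_i^t>0$. Otherwise $\tilde m_i^t=m_i^t$. This is online gradient ascent [16] on her own payout, with clipping handled as in standard constraint reductions [17].

**Theorem 3.15 (Regret of the pool).** Let $D>0$ and $\alpha=D/(2\sqrt{MT})$. Consider any sequence of hidden states, predictions, and outcomes. Let $\theta_1^*,\dots,\theta_M^*$ satisfy $\sum_i\|\theta_i^*\|_2^2\le D^2$ and $\lambda_i^t:=\langle\theta_i^*,h_i^t\rangle\in[0,1]$ for all $i,t$. Then
$$\sum_t\ell(\hat p^t,y^t)\le\sum_t\Big[\sum_i\lambda_i^t\ell_i^t+(1-\Lambda^t)^+\ell_0^t\Big]+2D\sqrt{MT}+\frac{\eta(M+1)T}3.$$

*Proof.* See Appendix A.3.

The step size does not depend on $\eta$, so the last term can be made negligible. The bound requires neither stationarity nor convergence to equilibrium, and no hidden state leaves its owner.

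## 4 Worst-Case Evaluation

### 4.1 Alignment Alone Does Not Give Accuracy

For $M=2$, the baselines of WALLA I and II both equal the opponent's score whenever her wager is positive. They are undefined when it is zero, and there we use the continuous extension $b_{-i}=s_j$.

**Proposition 4.1 (WALLA can be worse than the uniform forecast).** For every $\varepsilon>0$ there is a finite common-prior instance with two agents, a binary outcome, and the Brier loss, with the following properties. Each agent's truthful prediction has expected loss $2/9$. In the truthful equilibrium of WALLA I or II, for any $c_3$, both the linear and the logarithmic wager-weighted pool have expected loss at least $1/3-\varepsilon$.

*Proof.* See Appendix B.1.

The uniform forecast has loss $1/4$. On the same instance, both covering variants have expected loss at most $2/9+\eta$.

### 4.2 Optimality of the Covering Benchmark

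Let $V^*=\inf_{\boldsymbol\lambda}V(\boldsymbol\lambda)$. Truncating each $\lambda_i$ at $1$ does not increase $V$, so Cover II has expected loss at most $V^*+\eta(M+1)/3$. The value $V^*$ depends on the agents' losses only through their conditional expectations $\mathbb E[\ell_i\mid\mathcal F_i]$. Those quantities cannot certify a smaller loss for any router, even one that sees all private signals.

**Proposition 4.2 (Tightness).** Let $\Omega$ be finite. There are random variables $\ell_i':\Omega\to[0,1]$ such that $\mathbb E[\ell_i'\mid\mathcal F_i]=\mathbb E[\ell_i\mid\mathcal F_i]$ for all $i$ and
$$\mathbb E\min\{\ell_0,\ell_1',\dots,\ell_M'\}\ge V^*.$$

*Proof.* See Appendix B.2.

The $\ell_i'$ are abstract losses. The proposition does not limit methods that exploit the geometry of the predictions.

## 5 Conclusion

Pricing the total wager gives a unique equilibrium whose pool is provably accurate, while predictions remain exactly truthful under arbitrary beliefs. It also reconciles normality with no-arbitrage.

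Our guarantees are worst-case. We do not claim that covering beats WALLA on every instance, and we report no experiments. Two questions remain open. For small $\eta$, Cover I has the closed-form wager and Cover II has no-arbitrage, and we do not know whether Theorem 3.12(b) can hold with both. Also, our benchmark averages the models' losses. Competing with the loss of their best averaged prediction, under exact truthfulness, would be stronger.

## References

[1] Y. Luo, D. M. Pennock, X. Wang. Decentralized aggregation of LLM predictions via wagering mechanisms. arXiv:2607.04389, 2026.

[2] N. S. Lambert, J. Langford, J. Wortman Vaughan, Y. Chen, D. M. Reeves, Y. Shoham, D. M. Pennock. An axiomatic characterization of wagering mechanisms. *J. Economic Theory* 156, 2015.

[3] Y. Chen, N. R. Devanur, D. M. Pennock, J. Wortman Vaughan. Removing arbitrage from wagering mechanisms. *EC*, 2014.

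[4] Y. Chen, Y. Liu, J. Wang. Randomized wagering mechanisms. arXiv:1809.04136, 2018.

[5] I. Arieli, Y. Babichenko, R. Smorodinsky. Robust forecast aggregation. *PNAS* 115, 2018.

[6] R. Frongillo, Y. Chen, I. A. Kash. Elicitation for aggregation. *AAAI*, 2015.

[7] R. Frongillo, M. Monroe, E. Neyman, B. Waggoner. Robust forecast aggregation via additional queries. arXiv:2512.05271, 2025.

[8] H. Chen, Z. Xin, L. Zhang, L. Xue, G. Zhu. Error-aware reverse auction mechanism for large language model routing. arXiv:2608.12719, 2026.

[9] I. Gemp et al. Decentralized LLM workflows via sequential auctions. arXiv:2610.22201, 2026.

[10] T. Groves. Incentives in teams. *Econometrica* 41, 1973.

[11] T. Ui. Bayesian Nash equilibrium and variational inequalities. *J. Mathematical Economics* 63, 2016.

[12] R. Radner. Team decision problems. *Ann. Mathematical Statistics* 33, 1962.

[13] T. Roughgarden, F. Schoppmann. Local smoothness and the price of anarchy in splittable congestion games. *J. Economic Theory* 156, 2015.

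[14] Y. Freund, R. E. Schapire, Y. Singer, M. K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[15] P. Milgrom, N. Stokey. Information, trade and common knowledge. *J. Economic Theory* 26, 1982.

[16] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[17] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[18] A. Rubinstein. The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review* 79, 1989.

## Appendix A: Deferred Content from Section 3

### A.1 Proofs of the Equilibrium Results

*Proof of Theorem 3.5.* Let $K$ be the closed cone of nonnegative elements of the Hilbert space $\prod_iL^2(\mathcal F_i,\mathcal P)$. For $\mathbf w\in K$, define $G(\mathbf w)_i=\mathbb E[m_i(\mathbf w)\mid\mathcal F_i]$. This is square integrable, since $m_i$ grows at most linearly.

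Take $\mathbf w,\tilde{\mathbf w}\in K$ with totals $W,\tilde W$, and put $\mathbf d=\mathbf w-\tilde{\mathbf w}$. By (3),
$$|m_i(\mathbf w)-m_i(\tilde{\mathbf w})|\le(L+c/M)\sum_j|d_j|+2c|d_i|.$$
Conditional expectation does not increase $L^2$ norms, so $G$ is $N$-Lipschitz with $N=LM+3c$. In every state,
$$\sum_id_i\big(m_i(\mathbf w)-m_i(\tilde{\mathbf w})\big)=-(W-\tilde W)\big(H'(W,Y)-H'(\tilde W,Y)\big)-2c\sum_id_i^2-\frac cM\sum_{i\ne j}d_id_js_j.$$
The first term is nonpositive by convexity. The last is at most $\frac cM(\sum_i|d_i|)^2\le c\sum_id_i^2$. Since $d_i$ is $\mathcal F_i$-measurable, taking expectations gives
$$\langle G(\mathbf w)-G(\tilde{\mathbf w}),\mathbf d\rangle\le-c\|\mathbf d\|^2.$$

Let $a=c/N^2$ and $\Phi(\mathbf w)=(\mathbf w+aG(\mathbf w))^+$. Taking positive parts is nonexpansive, so
$$\|\Phi(\mathbf w)-\Phi(\tilde{\mathbf w})\|^2\le(1-2ac+a^2N^2)\|\mathbf d\|^2=(1-c^2/N^2)\|\mathbf d\|^2.$$
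By Banach's theorem, $\Phi$ has exactly one fixed point in $K$. The fixed-point equation is equivalent to (5) for all agents. Every solution is bounded by $\bar w$, because $2cw_i=\mathbb E[s_i-B_i\mid\mathcal F_i]$ wherever $w_i>0$. By Theorem 3.4, the fixed points are therefore exactly the wager equilibria. ∎

*Proof of Corollary 3.6.* By Theorem 3.3, a deviation $(\tilde p_i,\tilde w_i)$ earns no more than $(p_i^*,\tilde w_i)$. This in turn earns no more than $p_i^*$ with its best-response wager. So the stated profile is an equilibrium.

Conversely, in any equilibrium $p_i=p_i^*$ on $\{w_i>0\}$, again by Theorem 3.3. Predictions enter payouts only through the products $w_js_j$. Resetting each $p_i$ to $p_i^*$ on $\{w_i=0\}$ thus changes neither the equilibrium payouts nor the payout of any deviation. Hence the wagers form the unique wager equilibrium for truthful predictions.

For heterogeneous beliefs, fix a conditional belief for each of the finitely many observations, and fix truthful predictions. Wager profiles with values in $[0,\bar w]$ form a finite-dimensional cube. Each best response uniquely maximizes a jointly continuous function on $[0,\bar w]$, so it is continuous in the profile. Brouwer's theorem gives a fixed point. ∎

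### A.2 Proofs of Properties of the Two Variants

*Proof of Proposition 3.9.* The prediction $p_j$ enters $\pi_i$ only through $-\frac cMw_iw_js(p_j,y)$. Strict properness gives normality.

Suppose $H(0,y)=\ell_0(y)$. Since $H(u,y)\ge(1-u)\ell_0(y)$, we have $H'(0,y)\ge-\ell_0(y)$. Convexity then gives $H(W_{-i},y)-H(W,y)\le w_i\ell_0(y)$, so $\pi_i\le w_i(s_i-s_0)$. By properness, $\mathbb E_{Y\sim p_0}\pi_i\le0$ for every $i$. No sum of payouts can therefore be positive at every outcome. Cover II qualifies because $\phi(0)=1$. ∎

*Proof of Proposition 3.10.* Expanding the square gives
$$H^{\rm I}(W_{-i},y)-H^{\rm I}(W,y)=w_i\Big(\ell_0-\frac{W_{-i}-1+\eta}{2\eta}-\frac{w_i}{4\eta}\Big).$$
Substituting into (2) and using $\ell_0-\ell_i=s_i-s_0$ gives the stated form, and (7) when $\eta=1$.

For any $c_3$, writing $W=W_{-i}+w_i$ puts (7) in the form (1). It is normal by strict properness, as above. It satisfies $\pi_i\le w_i(s_i-s_0)-c_3w_iW$. This gives no-arbitrage as above, and also $\sum_i\pi_i\le W-c_3W^2\le1/(4c_3)$. ∎

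*Proof of Proposition 3.11.* The argument extends the arbitrage observation of [3]. Fix positive wagers and opponents' predictions that are not all equal, and let $b(y)$ be the resulting baseline. Given $q$, replace the opponents' predictions by $q$ one at a time. By normality, the $q$-expectation of the baseline never falls, and it rises at least once. Its final value is $\mathbb E_qs(q,Y)$. Hence
$$f(q):=\mathbb E_q[s(q,Y)-b(Y)]>0\quad\text{for all }q.$$

Let $q^*$ minimize the continuous function $f$. Fix $y$ and let $q_t=(1-t)q^*+t\delta_y$ for $t\in(0,1]$. Properness gives
$$f(q^*)\le f(q_t)\le(1-t)f(q^*)+t\big(s(q_t,y)-b(y)\big).$$
So $s(q_t,y)-b(y)\ge f(q^*)$. Letting $t\to0$ gives $s(q^*,y)-b(y)\ge f(q^*)$. Predicting $q^*$ with a wager in $(0,f(q^*)/c_3)$ therefore pays a positive amount at every outcome. ∎

### A.3 Proof of the Regret Bound

Under Cover II, $-1\le H'\le0$. Since all wagers lie in $[0,1]$, (3) gives $|m_i^t|\le1+3c\le2$. Dropping indices, we claim that for every $\lambda\in[0,1]$,
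$$(\lambda-w)m\le(\lambda-z)\tilde m.$$
In the two cases where $\tilde m$ is set to zero, either $w=0$ and $m<0$, or $w=1$ and $m>0$. The left side is then nonpositive. In all other cases $\tilde m=m$ and $(w-z)m\ge0$. This proves the claim.

Expanding the update gives
$$\|\theta_i^{t+1}-\theta_i^*\|_2^2\le\|\theta_i^t-\theta_i^*\|_2^2-2\alpha(\lambda_i^t-z_i^t)\tilde m_i^t+4\alpha^2.$$
Summing over $t$ and $i$ and applying the claim,
$$\sum_{t,i}(\lambda_i^t-w_i^t)m_i^t\le\frac{D^2}{2\alpha}+2\alpha MT=2D\sqrt{MT}.$$
Now sum Lemma 3.13 over $t$, and use (6) and $\|\boldsymbol\lambda^t\|_2^2\le M$. ∎

## Appendix B: Deferred Content from Section 4

### B.1 Proof of Proposition 4.1

The instance uses a chain of overlapping types, as in the electronic mail game [18]. Fix $n\ge3$. Let $\mu_k=1+n^{k-n-1}\in(1,2)$ for $k=1,\dots,n$, and read all indices and levels cyclically, so that $\mu_0=\mu_n$. Each agent observes her own level in $\{1,\dots,n\}$ and her own guess of the outcome. A configuration is drawn with probability proportional to the following masses, for $k=1,\dots,n$.

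| Levels of agents 1 and 2 | Correct guesses | Mass |
|---|---|---|
| $(k,k+1)$ | agent 1 only | $\mu_k$ |
| $(k+1,k)$ | agent 2 only | $\mu_k$ |
| $(k,k)$ | both | $2\mu_{k-1}-\mu_k$ |

The outcome is an independent fair bit, and together with the configuration it determines the guesses. Each guess on its own is therefore independent of the configuration. The total mass is $3\sum_k\mu_k$, so the agents disagree with probability $2/3$.

*Predictions.* An agent at level $k$ is the only correct agent with mass $\mu_k$, jointly correct with mass $2\mu_{k-1}-\mu_k$, and wrong with mass $\mu_{k-1}$. These sum to $3\mu_{k-1}$, so she assigns probability $2/3$ to her guess. Her loss is $1/9$ when she is correct and $4/9$ when she is wrong. Its mean is $2/9$.

*Wagers.* Her expected advantage over her opponent is
$$a_k=\frac13\cdot\frac{\mu_k-\mu_{k-1}}{3\mu_{k-1}},$$
and her unique best-response wager is $a_k^+/(2c_3)$. We have $a_1<0$ and $a_k>0$ for $k\ge2$. For $2\le k<n$,
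$$\frac{a_k}{a_{k+1}}=\frac1n\cdot\frac{\mu_k}{\mu_{k-1}}\le\frac2n.$$
Thus in the first two rows with $k<n$, the correct agent holds at most a $2/n$ share of the total wager.

*The pool.* In those configurations, both pools converge uniformly to the wrong agent's prediction as $n\to\infty$. In the third row with $k\ge2$, both pools equal the common prediction. The remaining three configurations have total probability $O(1/n)$. The expected loss therefore tends to
$$\frac23\cdot\frac49+\frac13\cdot\frac19=\frac13.\qquad∎$$

### B.2 Proof of Proposition 4.2

Discard states of probability zero and let $e_i=\mathbb E[\ell_i\mid\mathcal F_i]$. Then $V^*$ is the value of the finite linear program
$$\min\ \mathbb E\Big[\sum_i\lambda_ie_i+\zeta\ell_0\Big]\quad\text{subject to}\quad\sum_i\lambda_i+\zeta\ge1,$$
where $\lambda_i\ge0$ is $\mathcal F_i$-measurable and $\zeta\ge0$ is any function on $\Omega$. By strong duality, there is a function $\beta$ on $\Omega$ with
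$$\mathbb E\beta=V^*,\qquad 0\le\beta\le\ell_0,\qquad\beta_i:=\mathbb E[\beta\mid\mathcal F_i]\le e_i\ \text{ for all }i.$$
Let $\tau_i=(e_i-\beta_i)/(1-\beta_i)\in[0,1]$, with $\tau_i=0$ where $\beta_i=1$. Put $\ell_i'=\beta+(1-\beta)\tau_i$. Then $\beta\le\ell_i'\le1$. Since $\tau_i$ is $\mathcal F_i$-measurable, $\mathbb E[\ell_i'\mid\mathcal F_i]=\beta_i+(1-\beta_i)\tau_i=e_i$. Finally, $\min\{\ell_0,\ell_1',\dots,\ell_M'\}\ge\beta$, and $\mathbb E\beta=V^*$. ∎
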